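# Generating the whole solution set of a concave vector maximization problem: optimal smoothed complexity and the price of scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many convex programs are needed to approximate the whole weak efficient solution set of a concave vector maximization problem within Hausdorff distance δ in the decision space. The feasible set is compact and convex, the objectives are continuous and concave, and their number $m\ge2$ is fixed. A small random linear term is added to the objectives; without it no finite bound exists. We give an algorithm that certifies its output and solves $O(\delta^{-(m-1)})$ convex programs on average, with a constant polynomial in the number of variables and in the inverse size of the perturbation. For black-box feasible sets in $m+1$ variables we prove that this order is optimal. In the same setting, methods that only solve monotone quasiconcave scalarizations need order $\delta^{-(m^2-1)/2}$ problems to succeed with probability 5/6, and this order is attained.

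**Keywords** Multiobjective problem · Weak efficient solution · Scalarization · Polar set · Macbeath region · Smoothed complexity

**AMS Subject Classification** 90C29 · 90C60 · 52A27

## 1 Introduction

Let $m\ge 2$ and let $\mathbb R^m$ be ordered by a closed, convex and pointed cone $C$ with nonempty interior, so that $y\le y'$ means $y'-y\in C$. Let $X\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $f:X\to\mathbb R^m$ be continuous and concave with respect to this order. We study the problem

$$\operatorname{WMax}\ f(x)\quad\text{s.t. } x\in X. \tag{VP}$$

Its solution set $S$ consists of the weak efficient solutions, that is, the points $x\in X$ for which $f(X)$ misses $f(x)+\operatorname{int}C$.

Luc, Phong and Volle [12, 13] set themselves the task of generating all of $S$. Their duality method stops with a set that contains $S$ and consists of approximate solutions. It does not tell how far this set is from $S$, or how much work is needed to bring it close.

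Most quantitative work on general concave problems concerns the image $f(S)$. For algorithms of Benson type [5, 11], an accuracy $\varepsilon$ in the outcome space can be reached in $O(\varepsilon^{-(m-1)/2})$ iterations [1, 2]. This says nothing by itself about $S$, since a decision with an almost efficient outcome may be far from every efficient decision. In the decision space, smooth and strongly concave objectives are well understood. The maximizer of a weighted sum is then a Lipschitz function of the weights [9, 17], so a grid of $O(\delta^{-(m-1)})$ weights gives accuracy δ. We know of no comparable bound for general concave problems.

In the worst case there is no bound at all, as we show in Section 5.2. We therefore use smoothed analysis [19]. The data are arbitrary, but a random linear term $\sum_j x_jt_j$ is added to the objective, where the $t_j$ are independent bounded vectors with densities at most β. The perturbation may be as small as one wishes, and $S$ is the solution set of the perturbed problem. Distances between decisions are measured in the maximum norm, and subproblems are solved exactly. With constants depending only on the ordering and on a bound for the data, we prove the following.

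1. There is an algorithm that almost surely returns a finite set of exact solutions, certified to be within Hausdorff distance δ of $S$. It solves $O\big(n(n\beta/\delta)^{m-1}\big)$ convex programs on average (Theorem 5.2). No smoothness, strict concavity or algebraic structure is required.
2. The exponent $m-1$ is optimal, already for $n=m+1$, among methods that access $X$ through convex programs in a bounded number of feasible points (Theorem 4.3).
3. Suppose that $X$ is accessed only by maximizing monotone quasiconcave functions of $f(x)$, and that failure with probability $p\le1/6$ is allowed. Then $O\big((n\beta/(p\delta^{m+1}))^{(m-1)/2}\big)$ problems suffice. Already for $n=m+1$ and linear objectives, $\Omega\big((p\delta^{m+1})^{-(m-1)/2}\big)$ are necessary (Theorems 4.1 and 4.3).

The third statement covers weighted sums, Chebyshev and Pascoletti–Serafini problems, ε-constraint problems and norm minimization, in any adaptive combination. Scalarization is thus provably suboptimal for generating $S$. With three objectives it costs $\delta^{-4}$ instead of $\delta^{-2}$, and with five it costs $\delta^{-12}$ instead of $\delta^{-4}$.

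The idea of our algorithm is to optimize over *pairs* of feasible points. Along a line in the outcome space we find the best outcome that is still dominated by two decisions at distance δ. On the Macbeath region of that outcome, interpolation between $2m$ decisions recovers all efficient decisions within $2\delta$. Regions far from the efficient frontier are counted with polar sets. Regions near it are counted by averaging over the perturbation.

Macbeath regions originate in [14]. Our averaging argument is a counting version of the volume argument of Ewald, Larman and Rogers [8] on segments in the boundary of a convex body. We apply it to one variable at a time, as in the isolation arguments of [4]. The deterministic count adapts ideas of Dudley [7] and of Arya, da Fonseca and Mount [3]. Results on the size of $S$ are known for perturbed binary linear problems [16] and, in geometric language, for shadow boundaries of convex bodies [10].

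Section 2 collects the geometric tools, and Section 3 contains the counting estimates. Section 4 determines the complexity of scalarization and proves the lower bounds. The algorithm is presented and analyzed in Section 5.

## 2 Sections, polar sets and monotonic functions

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm on $\mathbb R^n$, and $h$ for the Hausdorff distance induced by $|\cdot|$. The support function, polar set and convex hull of a set $K$ are $s_K$, $K^\circ$ and $\operatorname{co}K$.

Fix a unit vector $e\in\operatorname{int}C$, and let π be the orthogonal projection onto $H=e^\perp$. The nonnegative polar cone $C^+$ has nonempty interior and the compact base

$$\Lambda=\{\xi\in C^+:\langle\xi,e\rangle=1\}.$$

Put $L=\max_{\xi\in\Lambda}\|\xi\|$.

The set $A=f(X)-C$ is closed and convex and contains no line. The *depth* of $y\in\mathbb R^m$ is

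$$d(y)=\max\{s:y+se\in A\}=\min_{\xi\in\Lambda}\big(s_A(\xi)-\langle\xi,y\rangle\big).$$

The function $d$ is continuous, concave and nonincreasing, and $d(y+se)=d(y)-s$. Moreover,

$$A=\{d\ge0\},\qquad \operatorname{int}A=\{d>0\},\qquad S=\{x\in X:d(f(x))=0\}.$$

In particular, $S$ is the set of maximizers of the weighted sums $\langle\xi,f(\cdot)\rangle$, $\xi\in\Lambda$.

For $y\in A$, the *section* $X(y)=\{x\in X:f(x)\ge y\}$ is nonempty, compact and convex, and

$$\emptyset\ne X\big(y+d(y)e\big)\subseteq X(y)\cap S. \tag{2.1}$$

We denote its widths and its diameter by

$$\ell_j(y)=\max\{x_j-x'_j:x,x'\in X(y)\},\qquad \ell(y)=\max_{1\le j\le n}\ell_j(y).$$

Concavity of $f$ gives

$$\alpha X(y)+(1-\alpha)X(y')\subseteq X\big(\alpha y+(1-\alpha)y'\big),\qquad 0\le\alpha\le1. \tag{2.2}$$

Hence each $\ell_j$ is concave and nonnegative on $A$.

Let $K$ be a closed convex set containing no line. For $y\in\operatorname{int}K$, the set

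$$M_K(y)=\{w:y+w\in K,\ y-w\in K\}$$

is a compact, convex and symmetric neighborhood of 0. Its translate $y+M_K(y)$ is the *Macbeath region* of $y$. We write $M(y)$ for $M_A(y)$. The following properties are classical (see [3, 8]).

**Lemma 2.1** *Let $y,y'\in\operatorname{int}K$ and $\lambda>0$.*

(i) *If $y'-y\in\lambda M_K(y)$, then $M_K(y')\subseteq(1+\lambda)M_K(y)$. If also $\lambda<1$, then $(1-\lambda)M_K(y)\subseteq M_K(y')$.*

(ii) *If $\lambda\le1/2$ and $y+\lambda M_K(y)$ meets $y'+\lambda M_K(y')$, then $y'-y\in4\lambda M_K(y)$.*

(iii) *A nonnegative concave function ψ on $K$ is at most $2\psi(y)$ on $y+M_K(y)$.*

*Proof* Write $y'=y+\lambda w_0$ with $w_0\in M_K(y)$. The identities

$$y\pm\frac{w}{1+\lambda}=\frac{(y'\pm w)+\lambda(y-w_0)}{1+\lambda},\qquad y'\pm(1-\lambda)w=\lambda(y+w_0)+(1-\lambda)(y\pm w)$$

give (i). For (ii), let $z$ be a common point. By (i), $M_K(y')\subseteq2M_K(z)\subseteq3M_K(y)$. Hence $y'-y=(z-y)-(z-y')\in4\lambda M_K(y)$. Finally, (iii) follows from $\psi(y+w)+\psi(y-w)\le2\psi(y)$. □

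Polarity attaches to each interior point of $A$ a weight that controls its Macbeath region.

**Lemma 2.2** *For every $y\in\operatorname{int}A$ there is $\xi_y\in\Lambda$ such that, for all $a\in A$ and $b\ge0$:*

(i) $\langle\xi_y,a-y\rangle\le(m+1)d(y)$;

(ii) *if $\langle\xi_y,y-a\rangle\le b\,d(y)$, then $a-y\in(m+1)(1+b)M(y)$.*

*Proof* The set

$$Q=(A-y)^\circ=\{q\in C^+:s_A(q)-\langle q,y\rangle\le1\}$$

is compact and convex with nonempty interior. Its centroid ζ satisfies the classical inclusion $\zeta-\frac1m(Q-\zeta)\subseteq Q$ (see [18]). Consequently, every affine function $\psi\ge0$ on $Q$ satisfies

$$\max_Q\psi\le(m+1)\psi(\zeta).$$

The function $\langle\cdot,e\rangle$ is nonnegative on $Q$, with maximum $1/d(y)$. Thus

$$\frac1{(m+1)d(y)}\le\langle\zeta,e\rangle\le\frac1{d(y)}.$$

Put $\xi_y=\zeta/\langle\zeta,e\rangle$. Then (i) follows from $\langle\zeta,a-y\rangle\le1$.

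For (ii), take $\psi(q)=1+\langle q,y-a\rangle$. This function is nonnegative on $Q$, and $\psi(\zeta)\le1+b$. Hence $|\langle q,a-y\rangle|\le(m+1)(1+b)$ on $Q$. By the bipolar theorem, $M(y)=\{w:|\langle q,w\rangle|\le1\text{ for all }q\in Q\}$, which proves (ii). □

We shall also use the function

$$g(y)=\min_{\xi\in\Lambda}\Big(\langle\xi,y\rangle+\tfrac12\|\xi\|^2\Big).$$

It is continuous, concave and nondecreasing, and $g(y+se)=g(y)+s$. For $u\in\mathbb R^m$ it defines the scalarized problem

$$\max\ g(f(x)-u)\quad\text{s.t. }x\in X. \tag{$P_u$}$$

**Lemma 2.3** *Let $\xi\in\Lambda$, let $x_0$ maximize $\langle\xi,f(\cdot)\rangle$ on $X$, and suppose that $\|\pi(u-f(x_0)-\xi)\|\le r$. Then $x_0$ solves $(P_u)$ up to an error $r^2/2$ in value. Moreover, every optimal solution $x_u$ of $(P_u)$ satisfies $\langle\xi,f(x_u)\rangle\ge s_A(\xi)-r^2/2$.*

*Proof* Adding a multiple of $e$ to $u$ changes the objective by a constant. We may therefore assume that $u=f(x_0)+\xi+w$ with $\|w\|\le r$. For $\xi'\in\Lambda$,

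$$\langle\xi',f(x_0)-u\rangle+\tfrac12\|\xi'\|^2=\tfrac12\|\xi'-\xi-w\|^2-\tfrac12\|\xi+w\|^2.$$

Hence $g(f(x_0)-u)\ge-\frac12\|\xi+w\|^2$. Bounding $g(f(x)-u)$ from above by the choice $\xi'=\xi$, we obtain

$$g(f(x)-u)-g(f(x_0)-u)\le\langle\xi,f(x)-f(x_0)\rangle+r^2/2\qquad(x\in X).$$

The scalar product is nonpositive, which gives the first assertion. The left side is nonnegative at $x=x_u$, which gives the second. □

## 3 Counting estimates

Fix $R\ge1$. Our deterministic hypothesis is a normalization.

**(H)** $X\subseteq[-R,R]^n$, and $\|f(x)\|\le R$ on $X$.

The smoothed model is the following.

**(H′)** $f(x)=f_0(x)+\sum_{j=1}^nx_jt_j$, where $X$ and the continuous concave map $f_0$ are fixed. The random vectors $t_j\in\mathbb R^m$ are independent, satisfy $\|t_j\|\le R$, and have densities bounded by $\beta\ge1$. Hypothesis (H) holds almost surely.

For instance, rescale a given problem so that $X\subseteq[-1,1]^n$ and $\|f_0\|\le1$. Draw all coordinates of the $t_j$ independently and uniformly from $[-\sigma,\sigma]$, where $0<\sigma\le1/(2n)$. Then (H′) holds with $R=1+\sqrt m$ and $\beta=(2\sigma)^{-m}$.

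From now on, $c$ denotes positive constants that depend only on $C$, $e$, $R$, and the radius ρ when one is specified. They do not depend on $n$. For $0<r\le1$ we fix a set $\Gamma_r\subseteq H$ of at most $cr^{-(m-1)}$ points that is $r$-dense in $\{u\in H:\|u\|\le R+L\}$.

Put $\lambda_0=2^{-m-2}$. A set $Y\subseteq\operatorname{int}A$ is called a *ρ-packing* if its points have norm at most ρ and the sets $y+\lambda_0M(y)$, $y\in Y$, are pairwise disjoint. We first count the deep points of a packing. This is a variant of [3, Lemma 3.2].

**Proposition 3.1** *Under (H), for every $\varepsilon>0$, a ρ-packing has at most $c\,\varepsilon^{-(m-1)/2}$ points of depth at least ε.*

*Proof* By summing a geometric series, it suffices to count the points with depth in $[\varepsilon,2\varepsilon]$. All depths are at most $L(R+\rho)$, so we may assume $\varepsilon\le L(R+\rho)$.

The vectors $v_y=\pi y+\xi_y$ lie in a bounded part of the hyperplane $e+H$. Divide this part into at most $c\,\varepsilon^{-(m-1)/2}$ cells of diameter at most $\sqrt\varepsilon$. We show that each cell accounts for a bounded number of points.

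Let $v_y$ and $v_{y'}$ lie in the same cell. We have $\xi_y-\xi_{y'}\in H$, and $\|a+b\|^2\ge4\langle a,b\rangle$ for all vectors $a,b$. Hence

$$\langle\xi_y-\xi_{y'},y-y'\rangle\le\tfrac14\|v_y-v_{y'}\|^2\le\varepsilon/4.$$

Lemma 2.2(i), applied at $y'$, gives

$$\langle\xi_y,y-y'\rangle\le\varepsilon/4+2(m+1)\varepsilon\le(2m+3)d(y).$$

By Lemma 2.2(ii), $y'-y\in\gamma M(y)$ with $\gamma=(m+1)(2m+4)$. By symmetry and Lemma 2.1(i), $M(y)\subseteq(1+\gamma)M(y')$.

Keep $y$ fixed and let $y'$ range over the points belonging to this cell. The sets $y'+\lambda_0(1+\gamma)^{-1}M(y)$ are disjoint and lie in $y+(1+\gamma)M(y)$. Comparing volumes, there are at most $((1+\gamma)^2/\lambda_0)^m$ of them. □

The next estimate shows that shallow points with large sections are rare.

**Proposition 3.2** *Assume (H′) and let $\varepsilon,\delta>0$. There is a random variable $N$ with*

$$\mathbb E N\le c\,n\beta\,\varepsilon\,\delta^{-(m+1)}$$

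*such that, almost surely, every ρ-packing has at most $N$ points $y$ with $d(y)\le\varepsilon$ and $\ell(y)\ge\delta$.*

*Proof* We bound the number of points with $\ell_j(y)\ge\delta$ for one index $j$, and then sum over $j$. We may assume that $x_j$ is not constant on $X$. Condition on all $t_i$ with $i\ne j$, and write $t=t_j$. The map $\hat f(x)=f(x)-x_jt$ does not depend on $t$, and neither does the set

$$K=\{(v,x_j)\in\mathbb R^m\times\mathbb R:\ x\in X,\ v\le\hat f(x)\}.$$

This set is closed and convex, has nonempty interior and contains no line. The linear map $\Phi_t(v,z)=v+zt$ sends $K$ onto $A$. Its kernel is spanned by $w_t=(-t,1)$.

Let $y$ be a point of a ρ-packing with $d(y)\le\varepsilon$ and $\ell_j(y)\ge\delta$. The fiber

$$K\cap\Phi_t^{-1}(y)=\{(y-x_jt,x_j):x\in X(y)\}$$

is a translate of the segment $[0,\ell_j(y)]w_t$. Its midpoint $q_y$ is interior to $K$. Indeed, a functional supporting $K$ at $q_y$ would vanish on $w_t$, and would therefore induce a functional supporting $A$ at the interior point $y$. Clearly,

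$$\tfrac\delta2w_t\in M_K(q_y),\qquad\Phi_t\big(M_K(q_y)\big)\subseteq M(y).$$

The sets $D_y=q_y+\lambda_0M_K(q_y)$ are thus pairwise disjoint subsets of $\operatorname{int}K$. For $q\in D_y$, Lemma 2.1(i) gives

$$\tfrac\delta4w_t\in M_K(q),\qquad\operatorname{vol}M_K(q)\le(2/\lambda_0)^{m+1}\operatorname{vol}D_y. \tag{3.1}$$

We next locate these sets. Every $w\in M(y)$ satisfies $|\langle\xi,w\rangle|\le L(R+\rho)$ for $\xi\in\Lambda$. As Λ spans $\mathbb R^m$, this implies $\|w\|\le c$. For $q\in D_y$ we have $\Phi_t(q)\in y+M(y)$, the last coordinate of $q$ lies in $[-R,R]$, and $\|t\|\le R$. Hence $\|q\|\le\rho'$ for a constant $\rho'$. Also $d(\Phi_t(q))\le2\varepsilon$ by Lemma 2.1(iii). It follows that $D_y$ is contained in

$$\Omega=\{q\in\operatorname{int}K:\ \|q\|\le\rho',\ q+3\varepsilon(e,0)\notin K\}.$$

The set Ω does not depend on $t$. Each line parallel to $(e,0)$ meets it in a set of length at most $3\varepsilon$, so $\operatorname{vol}\Omega\le c\,\varepsilon$.

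By (3.1), each $D_y$ contributes at least 1 to

$$N_j=\Big(\frac2{\lambda_0}\Big)^{m+1}\int_\Omega\frac{\mathbf 1\{\frac\delta4w_t\in M_K(q)\}}{\operatorname{vol}M_K(q)}\,dq.$$

This Borel function of $(t_1,\dots,t_n)$ therefore bounds the number of points in question.

Finally, fix $q\in\Omega$ and let $G_q=\{t\in\mathbb R^m:\frac\delta4w_t\in M_K(q)\}$. The pyramid with apex 0 and base $\{\frac\delta4w_t:t\in G_q\}$ lies in $M_K(q)$. Thus

$$\frac{(\delta/4)^{m+1}}{m+1}\operatorname{vol}G_q\le\operatorname{vol}M_K(q).$$

Since $\mathbb P(t\in G_q)\le\beta\operatorname{vol}G_q$, Fubini's theorem gives

$$\mathbb EN_j\le c\beta\delta^{-(m+1)}\operatorname{vol}\Omega\le c\beta\varepsilon\delta^{-(m+1)}.$$

Take $N=\sum_jN_j$. □

**Corollary 3.3** *Assume (H′), and let $0<\varepsilon\le1$ and $\delta>0$. The probability that some $y\in A$ satisfies $\|y\|\le\rho$, $d(y)\le\varepsilon$ and $\ell(y)\ge\delta$ is at most $c\,n\beta\varepsilon\delta^{-(m+1)}$. In particular, almost surely $\ell(y)=0$ whenever $d(y)=0$.*

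*Proof* For such a point, $\{y-\varepsilon e\}$ is a $(\rho+1)$-packing. Its element has depth at most $2\varepsilon$ and a section of diameter at least δ. Apply Proposition 3.2 and Markov's inequality. For the last assertion, let $\varepsilon\to0$ and then take countably many values of δ and ρ. □

The last assertion is essentially the Ewald–Larman–Rogers theorem [8]. It shows that under (H′), almost surely, every weak efficient solution is efficient.

Our final estimate bounds the size of $S$ itself. The change of variables in its proof is due to Minty [15].

**Proposition 3.4** *Assume (H′) and let $0<\delta\le1$. There is a random variable of mean at most $c(n\beta/\delta)^{m-1}$ that bounds the cardinality of every subset of $S$ whose points are more than δ apart.*

*Proof* Put $r=\delta/(n\beta)$. Let $S_u$ be the compact convex set of points that solve $(P_u)$ up to $r^2/2$. By Lemma 2.3, $S\subseteq\bigcup_{u\in\Gamma_r}S_u$. It suffices to bound the expected contribution of each $S_u$ by a constant.

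Cubes of side δ centered at points more than δ apart are disjoint. The number of such points in $S_u$ is therefore at most

$$\delta^{-n}\operatorname{vol}\big(S_u+[-\tfrac\delta2,\tfrac\delta2]^n\big)=\sum_{J\subseteq\{1,\dots,n\}}\delta^{-\#J}V_J. \tag{3.2}$$

Here $V_J$ is the volume of the projection of $S_u$ onto the coordinates in $J$, and $V_\emptyset=1$. The identity follows by adding the $n$ edges of the cube to the convex set $S_u$ one at a time.

Fix $J$ with $k\ge1$ elements, and write $t_j=\pi t_j+b_je$ for $j\in J$. Keep the vectors $\pi t_j$, $j\in J$, and $t_i$, $i\notin J$, fixed. The objective of $(P_u)$ then has the form $\psi(x)+\langle b,x_J\rangle$, with ψ independent of $b$. Let

$$\Delta=\{(x_J,b):\ b\in[-R,R]^k,\ x\in S_u\text{ for this value of }b\}.$$

For $(z,b),(z',b')\in\Delta$, adding the two inequalities of approximate optimality gives $\langle b-b',z-z'\rangle\ge-r^2$. If $z+b=z'+b'$, it follows that $\|z-z'\|\le r$. The map $(z,b)\mapsto(z,z+b)$ preserves volume, and $z+b\in[-2R,2R]^k$. Hence $\operatorname{vol}\Delta\le(4Rr)^k$.

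The joint density of the $t_j$, $j\in J$, is at most $\beta^k$. Integrating over the bounded vectors $\pi t_j$ gives $\mathbb EV_J\le(c\beta r)^k$. The mean of (3.2) is thus at most $(1+c\beta r/\delta)^n\le\exp(c)$. □

## 4 Complexity of scalarization

By a *method* we mean a measurable, possibly randomized procedure that knows $C$, $f$ and the constants of the problem, but learns about $X$ only through queries. Each query may depend on the earlier answers, and all other computation is free. The output is a set $Z\subseteq\mathbb R^n$ determined by the information received. We consider two kinds of queries.

A *scalarization query* is an upper semicontinuous, quasiconcave and nondecreasing function $\varphi:\mathbb R^m\to\mathbb R\cup\{-\infty\}$ such that $\varphi(y+se)>\varphi(y)$ whenever $s>0$ and $\varphi(y)$ is finite. The answer is the value $\max_X\varphi\circ f$. If this value is finite, the answer also contains all optimal solutions $x$ and, for each of them, all $\xi\in\Lambda$ such that $x$ maximizes $\langle\xi,f(\cdot)\rangle$ on $X$. Thus the supporting hyperplanes used by outer approximation algorithms are supplied too.

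Weighted sums and, for $C=\mathbb R^m_+$, ε-constraint problems are queries of this kind. So are the functions $\min_{\xi\in\Xi}\langle\xi,y-u\rangle$, with Ξ a nonempty compact subset of $C^+\setminus\{0\}$. They give the Chebyshev problems, the Pascoletti–Serafini problems with an interior direction, and the minimization of the distance to a reference point outside $A$.

A *convex query of order $k$* is a lower semicontinuous convex function $F:(\mathbb R^n)^k\to\mathbb R\cup\{+\infty\}$. The answer is its minimum over $X^k$ and, if this is finite, the minimizer of least Euclidean norm.

**Theorem 4.1** *Assume (H′) and let $0<\delta,p\le1$. There is a method that makes at most*

$$c\Big(\frac{n\beta}{p\,\delta^{m+1}}\Big)^{(m-1)/2}$$

*scalarization queries, all fixed in advance, and whose output satisfies $h(Z,S)\le\delta$ with probability at least $1-p$.*

*Proof* Let $0<\varepsilon\le1/2$ and $r=\sqrt{2\varepsilon}$. For each $u\in\Gamma_r$ obtain a solution $x_u$ of $(P_u)$. Let $d_0$ be the depth function of

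$$A_0=\operatorname{co}\{f(x_u):u\in\Gamma_r\}-C.$$

Lemma 2.3 gives $s_{A_0}\ge s_A-\varepsilon$ on Λ, so $d-\varepsilon\le d_0\le d$. Output the set $Z$ of convex combinations $\sum\alpha_ux_u$ for which $d_0(\sum\alpha_uf(x_u))=0$.

Suppose that $\ell(y)<\delta$ for all $y\in A$ with $\|y\|\le R+1$ and $d(y)\le\varepsilon$. We claim that $h(Z,S)\le\delta$.

If $z=\sum\alpha_ux_u$ is one of the above combinations, put $y=\sum\alpha_uf(x_u)$. Then $z\in X(y)$ and $d(y)\le\varepsilon$. By (2.1), $z$ is within δ of $S$.

Conversely, let $x\in S$ and put $y=f(x)+d_0(f(x))e$. Since $-\varepsilon\le d_0(f(x))\le0$, we have $x\in X(y)$, $\|y\|\le R+1$ and $d(y)\le\varepsilon$. Also $d_0(y)=0$, so $y\le y'$ for some convex combination $y'=\sum\alpha_uf(x_u)$. Monotonicity gives $d_0(y')=0$. Hence $\sum\alpha_ux_u$ lies in $Z\cap X(y)$, and it is within δ of $x$.

By Corollary 3.3, our supposition fails with probability at most $c_1n\beta\varepsilon\delta^{-(m+1)}$, for a constant $c_1\ge2$. Choose $\varepsilon=p\delta^{m+1}/(c_1n\beta)$. □

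For the lower bounds we hide an extra point in the feasible set. Write $X[w]$ for the set of maximizers of $\langle w,\cdot\rangle$ on $X$. If $X'$ is compact and convex and $X''=\operatorname{co}(X'\cup\{a\})$, then

$$\langle w,a\rangle<s_{X'}(w)\quad\Longrightarrow\quad s_{X''}(w)=s_{X'}(w)\ \text{ and }\ X''[w]=X'[w]. \tag{4.1}$$

**Lemma 4.2** *Given $X'$ and a convex query of order $k$, there is a list of at most $k$ unit vectors with the following property. If $\langle w,a\rangle<s_{X'}(w)$ for each $w$ in the list, then the query has the same answer on $X'$ and on $X''=\operatorname{co}(X'\cup\{a\})$.*

*Proof* Let γ be the optimal value on $X'$. If it is finite, let $x^*$ be the returned solution and put

$$D=\{F<\gamma\}\cup\{x:F(x)=\gamma,\ \|x\|<\|x^*\|\}.$$

Otherwise put $D=\{F<+\infty\}$. The set $D$ is convex and misses $(X')^k$. The answer is unchanged if $D$ also misses $(X'')^k$. We show by induction on $k$ that, for any convex set $D$ missing $(X')^k$, a list of at most $k$ vectors ensures this.

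We may assume $D\ne\emptyset$. Separation gives $(w_1,\dots,w_k)\ne0$ with

$$\sum_i\langle w_i,x^i\rangle\ge\sum_is_{X'}(w_i)\qquad\text{for }(x^1,\dots,x^k)\in D.$$

Let $I=\{i:w_i\ne0\}$, and put the normalized vectors $w_i$, $i\in I$, in the list. By (4.1), a point of $D\cap(X'')^k$ must have $x^i\in X'$ for all $i\in I$.

If $I$ contains all indices, no such point exists. Otherwise, project $\{x\in D:x^i\in X'\text{ for }i\in I\}$ onto the remaining components. The image is convex and misses $(X')^{k-\#I}$, so the induction hypothesis completes the list. □

In the next theorem $n=m+1$, $B$ is the Euclidean unit ball of $\mathbb R^{m+1}$, and $T_0x=(x_1,\dots,x_m)$. The objective is $f(x)=Tx$, where $T$ is a random matrix with $\|T-T_0\|\le1/2$ in operator norm. Its distribution is otherwise arbitrary. In particular, the entries of $T-T_0$ may be independent and uniform in $[-\sigma,\sigma]$ for any $0<\sigma\le1/(2m+2)$. Then (H′) holds with $R=3$ for all $X\subseteq2B$.

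**Theorem 4.3** *There are $c,\delta_0>0$, depending only on $C$ and $e$, with the following property. Let $0<\delta\le\delta_0$ and $0<p\le1/6$. Suppose that a method makes at most $N$ queries and, for every compact convex $X$ with $B\subseteq X\subseteq2B$, achieves $h(Z,S)\le\delta$ with probability at least $1-p$.*

(i) *If it uses scalarization queries, then $N\ge c\,(p\,\delta^{m+1})^{-(m-1)/2}$.*

(ii) *If it uses convex queries of order at most $k$, then $N\ge c\,k^{-1}\delta^{-(m-1)}$.*

*Proof* Put $r=12\sqrt{m+1}\,\delta$. We take $\delta_0$ small enough that $3r<\pi/2$ and $\cos^{m-1}r\ge1/2$.

*The random feasible set.* For ν on the unit sphere Σ put $a(\nu)=\nu/\cos r$. For $w\in\Sigma$, we have $\langle w,a(\nu)\rangle\ge1$ exactly when the angle $\angle(w,\nu)$ is at most $r$. For finite $\Pi\subseteq\Sigma$, the set $X_\Pi=\operatorname{co}(B\cup a(\Pi))$ lies between $B$ and $2B$, and

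$$X_\Pi[w]\subseteq\operatorname{co}\big(\{w\}\cup\{a(\nu):\nu\in\Pi,\ \angle(w,\nu)\le r\}\big). \tag{4.2}$$

Let Π be a Poisson process on Σ with intensity $c_0r^{-m}$ times surface measure, independent of $T$ and of the method. Choose $c_0=c_0(m)>0$ so that a cap of angular radius $3r$ contains at most $1/4$ points on average.

We fix $T$ and the random choices of the method. We show that if $N$ violates the asserted bound, then the probability of failure with respect to Π exceeds $p$. By Fubini's theorem this contradicts the assumption.

*The hidden point.* Let θ be a unit vector spanning $\ker T$, and put

$$W=\{T^{\mathsf T}\xi/\|T^{\mathsf T}\xi\|:\xi\in\Lambda\}\subseteq\Sigma\cap\theta^\perp.$$

The solution set for a feasible set $X$ is $\bigcup_{w\in W}X[w]$. The singular values of $T$ lie in $[1/2,3/2]$ and $C^+$ has interior points. Hence the $(m-1)$-dimensional measure ω of $W$ is bounded below by a positive constant. Consider the band

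$$G=\{w\cos\alpha+\theta\sin\alpha:\ w\in W,\ r-\eta\le\alpha\le r\}.$$

Its area is $\omega\int_{r-\eta}^r\cos^{m-1}\alpha\,d\alpha\ge\omega\eta/2$. Since $m\ge2$, for small $\delta_0$ we can choose $\eta\le r/2$ so that $G$ contains on average exactly $\mu=6p\le1$ points of Π. Then

$$\eta\le c\,p\,r^m. \tag{4.3}$$

Let $\Pi'=\Pi\setminus G$, and let $\nu=w_0\cos\alpha+\theta\sin\alpha$ be uniform in $G$ and independent of $\Pi'$. The vector $w_0$ is uniform in $W$. Put $X'=X_{\Pi'}$ and $X''=X_{\Pi'\cup\{\nu\}}$, with solution sets $S'$ and $S''$.

These two bodies have the laws of $X_\Pi$ conditioned on $G$ containing no point and one point, respectively. Both conditions have probability at least $\mu\exp(-\mu)>2p$. It therefore suffices to show that, with probability at least $1/2$, the method fails on at least one of $X'$ and $X''$.

*The two solution sets are far apart.* Call ν *isolated* if all points of $\Pi'$ make an angle greater than $3r$ with it. This has probability at least $3/4$. Assume that it holds.

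We have $\langle w_0,a(\nu)\rangle\ge1$, whereas $\langle w_0,a(\nu')\rangle<1$ for $\nu'\in\Pi'$. Thus $a(\nu)\in X''[w_0]\subseteq S''$.

Now let $w\in W$. Since $w\perp\theta$, we have $\angle(w,\nu)\ge\alpha\ge r/2$. By (4.2),

$$X'[w]=\{w\}\quad\text{if }\angle(w,\nu)\le2r. \tag{4.4}$$

If $\angle(w,\nu)>2r$, then (4.2) shows that every point of $X'[w]$ makes an angle at most $r$ with $w$, hence greater than $r$ with ν. So every point of $S'$ makes an angle at least $r/2$ with ν. Its Euclidean distance from $a(\nu)$ is at least $\sin(r/2)\ge r/4$. Therefore $h(S',S'')\ge3\delta$, and no output is correct for both bodies.

*The two runs coincide.* Run the method on $X'$. This run does not depend on ν. To each query we attach *test vectors* such that its answer on $X''$ is the same, provided that ν is isolated and $\angle(w,\nu)>r$ for every test vector $w$. The latter inequality implies $\langle w,a(\nu)\rangle<1\le s_{X'}(w)$. For a convex query, Lemma 4.2 thus supplies at most $k$ test vectors.

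For a scalarization query φ, one test vector suffices, and it can be taken in $W$. To see this, let γ be the optimal value on $X'$. Put $D=\{\varphi\ge\gamma\}$ if γ is finite, and $D=\{\varphi>-\infty\}$ otherwise. We may assume $D\ne\emptyset$.

The set $D$ is convex. It misses the interior of $A'=TX'-C$, because φ is nondecreasing and increases strictly along $e$. Separation gives $\xi\in\Lambda$ with $\langle\xi,\cdot\rangle\ge s_{A'}(\xi)$ on $D$. Take $w=T^{\mathsf T}\xi/\|T^{\mathsf T}\xi\|$. If $\angle(w,\nu)>r$, then by (4.1) every $x\in X''$ with $Tx\in D$ lies in $X'[w]$. The optimal value and the optimal solutions are therefore unchanged.

The supporting weights are unchanged as well. Let $x\in X'[w]$ be optimal and let $w'\in W$. If $\angle(w',\nu)>r$, then $X'[w']=X''[w']$. Otherwise $w'\ne w$, and $X'[w']=\{w'\}$ by (4.4). Since $\langle w,w'\rangle<1\le\langle w,x\rangle$, we have $x\ne w'$. So $x$ belongs to neither $X'[w']$ nor $X''[w']$.

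It remains to bound $\mathbb P(\angle(w,\nu)\le r)$ for a test vector $w$, given $\Pi'$. For arbitrary $w\in\Sigma$, this event forces $\angle(w,w_0)\le2r$. Its probability is thus at most $c\delta^{m-1}$.

For $w\in W$, the event reads $\langle w,w_0\rangle\cos\alpha\ge\cos r$. It implies

$$\|w-w_0\|^2\le\frac{2(\cos\alpha-\cos r)}{\cos\alpha}\le4r\eta.$$

By (4.3), its probability is at most $c(r\eta)^{(m-1)/2}\le c(p\delta^{m+1})^{(m-1)/2}$.

Suppose that $N$ is below the bound in (i) or (ii), with a sufficiently small constant. Then with probability at least $3/4$ no test vector is within angle $r$ of ν. With probability at least $1/2$, ν is also isolated. The two runs then receive the same answers and produce the same output, so one of them fails. □

For fixed $p$ and β, and $n=m+1$, Theorems 4.1 and 4.3(i) show that scalarization has complexity exactly of order $\delta^{-(m^2-1)/2}$. The obstacle is an efficient decision at distance of order δ from the previous solution set, which moves the efficient frontier by only $O(\delta^{m+1})$.

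## 5 Generating the solution set

We now show that convex programs in two feasible points overcome this obstacle and attain the bound of Theorem 4.3(ii). Assume (H), and let $U$ be a cube in $H$ with center 0 and side $2R$. It contains $\pi f(X)$.

### 5.1 Algorithm

**Step 1.** *(Initialization.)* Choose $0<\delta\le1$. Compute the diameter of $X$ by maximizing $x_j-x_j'$ over $x,x'\in X$ for each $j$. If it is less than δ, let $Z$ consist of one feasible point and go to Step 5. Otherwise set $k=1$.

**Step 2.** If the polytopes $\pi(B_i)$, $i<k$, cover $U$, set $Z=\bigcup_{i<k}Z_i$ and go to Step 5. Otherwise choose any uncovered point $u_k\in U$.

**Step 3.** For $j=1,\dots,n$ solve

$$\max\ s\quad\text{s.t. }\ x,x'\in X,\quad f(x)\ge u_k+se,\quad f(x')\ge u_k+se,\quad x_j-x'_j\ge\delta.$$

Let $s_k$ be the largest optimal value among the feasible problems, and put $y_k=u_k+s_ke$. Compute $d(y_k)$. If it is zero, stop and report degeneracy.

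**Step 4.** For $i=1,\dots,m$ in turn, choose $a_i\ne0$ orthogonal to $w_1,\dots,w_{i-1}$, and find a solution $(w_i,x_i^+,x_i^-)$ of

$$\max\ \langle a_i,w\rangle\quad\text{s.t. }\ x^+,x^-\in X,\quad f(x^+)\ge y_k+w,\quad f(x^-)\ge y_k-w.$$

Put

$$B_k=y_k+\operatorname{co}\{\pm w_1,\dots,\pm w_m\},\qquad Z_k=\operatorname{co}\{x_1^\pm,\dots,x_m^\pm\}.$$

Increase $k$ by one and return to Step 2.

**Step 5.** Choose a maximal subset $Z'\subseteq Z$ whose points are more than $5\delta$ apart. For each $z\in Z'$, let $\hat z$ be the $x$-part of a solution of

$$\max\ s\quad\text{s.t. }\ x\in X,\quad f(x)\ge f(z)+se.$$

Return $Z$ and $E=\{\hat z:z\in Z'\}$.

Every subproblem maximizes a linear function over a convex set. The correctness of the output does not depend on any randomness.

**Theorem 5.1** *Assume (H).*

(i) *Whenever the algorithm reaches Step 5, its output satisfies*

$$h(Z,S)\le2\delta,\qquad E\subseteq S,\qquad h(E,S)\le9\delta.$$

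*The points $\hat z$, $z\in Z'$, are more than δ apart.*

(ii) *There is a constant ρ such that $\|y_k\|\le\rho$ for all $k$. The points $y_k$ that reach Step 4 form a ρ-packing and satisfy $\ell(y_k)=\delta$.*

(iii) *If $\ell(y)<\delta$ whenever $d(y)=0$, then the algorithm reaches Step 5 after finitely many iterations. This holds, in particular, if every weighted sum has a unique maximizer.*

*Proof* The case $\operatorname{diam}X<\delta$ is immediate, so assume the contrary. We begin with (ii).

Put $\bar s=L(R+\|u_k\|)$. The section $X(u_k+se)$ equals $X$ for $s\le-\bar s$, and it is empty for $s>\bar s$. Hence some problem in Step 3 is feasible, its maximum is attained, and $|s_k|\le\bar s$. This bounds $\|y_k\|$.

By construction, $\ell(y_k)\ge\delta$ and $\ell(y_k+se)<\delta$ for $0<s\le d(y_k)$. The concave functions $\ell_j$ are continuous on $\operatorname{int}A$. Thus $d(y_k)>0$ implies $\ell(y_k)=\delta$.

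In Step 4, $w_i$ maximizes $\langle a_i,\cdot\rangle$ over the symmetric body $M(y_k)$. Therefore $\langle a_i,w_i\rangle>0$, and the $w_i$ form a basis. Let $w=\sum_l\alpha_lw_l\in M(y_k)$. Taking the scalar product with $a_i$ and dividing by $\langle a_i,w_i\rangle$ gives

$$|\alpha_i|\le1+\sum_{l>i}|\alpha_l|.$$

Hence $\sum_i|\alpha_i|\le2^m-1$, and

$$y_k+2^{-m}M(y_k)\subseteq B_k\subseteq y_k+M(y_k). \tag{5.1}$$

For $k'>k$ we have $y_{k'}\notin B_k$, because $u_{k'}\notin\pi(B_k)$. Thus $y_{k'}-y_k\notin4\lambda_0M(y_k)$. Lemma 2.1(ii) gives the packing property.

We turn to (i). Lemma 2.1(iii), applied to each $\ell_j$, and (5.1) show that

$$\ell(y)\le2\delta\qquad\text{for }y\in B_k. \tag{5.2}$$

Take the same convex combination of the points $y_k\pm w_i$ and of the points $x_i^\pm$. By (2.2), this gives a pair $y\in B_k$, $z\in Z_k$ with $z\in X(y)$. Every point of $B_k$ and every point of $Z_k$ occurs in such a pair.

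Let $z\in Z_k$ be paired with $y$. By (2.1), any solution $\hat z$ of the problem in Step 5 for this $z$ belongs to $S\cap X(f(z))\subseteq S\cap X(y)$. Thus $|z-\hat z|\le2\delta$ by (5.2).

Conversely, let $x\in S$. Since $U$ is covered, $\pi f(x)=\pi y$ for some $k$ and some $y\in B_k$. As $d(f(x))=0$, we have $f(x)=y+d(y)e\ge y$. So $X(y)$ contains both $x$ and a point of $Z_k$. By (5.2), these are at most $2\delta$ apart. This proves $h(Z,S)\le2\delta$.

Every point of $Z$ is within $5\delta$ of $Z'$. Every point of $S$ is therefore within $2\delta+5\delta+2\delta$ of $E$. Distinct points of $Z'$ give solutions more than $5\delta-4\delta$ apart. This completes (i).

For (iii), the set $\{y\in A:\|y\|\le\rho,\ \ell(y)\ge\delta\}$ is compact, and by assumption $d$ is positive on it. The depths $d(y_k)$ thus have a positive lower bound. Finiteness follows from (ii) and Proposition 3.1. Finally, if $d(y)=0$, then all points of $X(y)$ maximize one weighted sum, which gives the last assertion. □

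We can now prove the main upper bound. It holds for all choices left open by the algorithm, including the choice among optimal solutions.

**Theorem 5.2** *Assume (H′) and let $0<\delta\le1$. Almost surely the algorithm reaches Step 5 and returns a finite set $E\subseteq S$ with $h(E,S)\le9\delta$. The expected number of iterations, and hence of polytopes $Z_k$, is at most*

$$c\,(n\beta)^{(m-1)/(m+1)}\,\delta^{-(m-1)}.$$

*The expected size of $E$ is at most $c(n\beta/\delta)^{m-1}$. The expected total number of convex programs is at most*

$$c\,n\,(n\beta/\delta)^{m-1}.$$

*Proof* Termination follows from Corollary 3.3 and Theorem 5.1(iii), and correctness from Theorem 5.1(i).

The points $y_k$ form a ρ-packing with $\ell(y_k)=\delta$. Apply Proposition 3.1 to those of depth at least ε, and Proposition 3.2 to the others. The number of iterations is then bounded by a random variable of mean at most

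$$c\,\varepsilon^{-(m-1)/2}+c\,n\beta\,\varepsilon\,\delta^{-(m+1)}.$$

The choice $\varepsilon=\delta^2(n\beta)^{-2/(m+1)}$ gives the first estimate. The second follows from Theorem 5.1(i) and Proposition 3.4. Step 1 solves $n$ programs, each iteration solves $n+m+1$, and Step 5 solves $\#E$. Adding these numbers gives the last estimate. □

On the instances of Theorem 4.3, each subproblem becomes a convex query of order at most two once $s$ or $w$ is eliminated. The lower bound also applies to the expected cost of methods that are almost surely correct: stop such a method at six times its largest expected cost, and use Markov's inequality. The order $\delta^{-(m-1)}$ in Theorem 5.2 is therefore optimal.

We note a consequence for optimization over the efficient set, a standard nonconvex problem (see [20]).

**Corollary 5.3** *Under (H′), almost surely the set $E$ of Theorem 5.2 has the following property. For every function $\psi:X\to\mathbb R$ that is 1-Lipschitz in the maximum norm, a maximizer of ψ over $E$ is a weak efficient solution with value at least $\max_S\psi-9\delta$.*

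*Proof* The set $E\subseteq S$ contains a point within $9\delta$ of a maximizer of ψ over $S$. □

### 5.2 An illustrative example

We show that the perturbation cannot be dropped. Let $n=m+1$ and $f(x)=(x_1,\dots,x_m)$. Let $B^m$ be the Euclidean unit ball of $\mathbb R^m$. For small $\eta>0$ consider the almost cylindrical body

$$X'=\operatorname{co}\Big(\big(B^m\times\{0\}\big)\cup\big((1-\eta)B^m\times\{1\}\big)\Big).$$

Its solution set lies in the hyperplane $x_{m+1}=0$. Let ν be uniformly distributed on the unit vectors of $C^+$, and put $a=(\nu,1/2)$ and $X''=\operatorname{co}(X'\cup\{a\})$. The point $a$ maximizes $\langle\nu,f(\cdot)\rangle$ on $X''$. The two solution sets are therefore at distance at least $1/2$.

For $w=(v,\tau)\ne0$,

$$s_{X'}(w)=\max\{\|v\|,(1-\eta)\|v\|+\tau\}\ge(1-\eta/2)\|v\|+\tau/2,$$

and the inequality is strict if $v=0$. Thus $\langle w,a\rangle\ge s_{X'}(w)$ forces $v\ne0$ and $\big\|\nu-v/\|v\|\big\|^2\le\eta$. By Lemma 4.2, a method making $N$ convex queries of order $k$ distinguishes the two bodies with probability at most $ckN\eta^{(m-1)/2}$.

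Fix any $N$ and any $\delta<1/4$, and take η small. The method then fails with probability at least $1/3$ on $X'$ or on one of the bodies $X''$. So without perturbation no finite number of convex queries suffices for all problems, even at a fixed accuracy.

### 5.3 Comments

1. Theorem 5.1 gives the explicit polyhedral enclosure
$$S\subseteq Z+[-2\delta,2\delta]^n\subseteq S+[-4\delta,4\delta]^n.$$
This is the decision space counterpart of [13, Theorem 5.5], where the outer set is a set of approximate solutions.

2. As in [13], the subproblems are assumed to be solved exactly. The covering test of Step 2 and the selection of $Z'$ involve only explicit polytopes and need no access to $X$ or $f$. We make no claim about bit complexity or numerical performance, and our constants grow quickly with $m$.

3. Theorem 5.2 approximates the solution set of the perturbed problem. This set need not be close in Hausdorff distance to the solution set for $f_0$. For an unperturbed problem, the applicable result is the certificate of Theorem 5.1.

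4. The bounds are sharp in δ, and for scalarization also in $p$. We do not claim that their dependence on $n$ and β is optimal.
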